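# POISSON REGRESSION WITH NOISY HIGH DIMENSIONAL FEATURES: THE MINIMAX COST OF REMOVING THE $l_2$ BALL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing guarantees for sparse Poisson regression with mismeasured features confine the coefficient vector $\beta$ to an $l_2$ ball. We determine the cost of dropping this restriction when the errors are $N(0,\sigma^2I_p)$ with $\sigma$ fixed and known. Let $\beta$ be $k$-sparse, with $k\ge2$, $p\ge64k$ and $N=n/\{k\log(p/k)\}\to\infty$, and let the loss be $\|\widehat\beta-\beta\|_2^2/(1+\|\beta\|_2^2)$. If the features have mean zero and an unknown density between $1/2$ and $3/2$ times the standard normal density, the minimax rate is $N^{-1}(\log N)^{\sigma/4+o(1)}$. It is $O(N^{-1})$ if they are known to be exactly standard normal. Over sub-Gaussian designs that are only required to have nondegenerate mass out to a distance $a$ in the direction of $\beta$, the rate is $N^{-1}\exp[\{\sigma^2/(8a^2)+o(1)\}(\log\log N)^2]$. Both rates are cases of one theorem, which also shows that the hardest signals have intermediate strength. The lower bound holds for all estimators, and a single-pass algorithm attains it without a search radius.

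**Key words and phrases:** Count splitting, hard thresholding, measurement error, minimax lower bound, Poisson regression, polynomial approximation.

## 1. Introduction

Disease counts are often regressed on features, such as local weather, that are available only through noisy summaries. For this setting, Jiang and Ma (2022) minimize an $l_1$-penalized corrected Poisson likelihood over the intersection of an $l_1$ ball and an $l_2$ ball. The second ball is what separates their procedure from its linear counterpart in Loh and Wainwright (2012), and it keeps the exponential mean function under control. For $\|\beta\|_2$ bounded by a constant and $k\lesssim(n/\log p)^{1/2}$, they obtain a squared error of order $k(\log p/n)^{1/2}$.

The ball is a real restriction. In the simulations of Jiang and Ma (2022), the nonzero coefficients lie in $[1,2]$, so $\|\beta\|_2$ grows like $\sqrt k$. In linear regression with noisy features no ball is needed. Under suitable design and sparsity conditions, the squared error is of order $(1+\|\beta\|_2^2)k\log(p)/n$ at every signal strength (Belloni, Rosenbaum and Tsybakov (2017)). We ask whether the Poisson theory can be improved to the same form.

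It can come close, but it cannot get there. We assume $N(0,\sigma^2I_p)$ errors and sub-Gaussian features of unknown distribution, whose tail in the direction of $\beta$ is nondegenerate and no lighter than that of a density proportional to $\exp(-|t/a|^q)$, with $2\le q\le\infty$. When $k\ge2$, $p\ge64k$ and $N=n/\{k\log(p/k)\}\to\infty$, the minimax squared error relative to $1+\|\beta\|_2^2$ is

$$
\frac1N\exp\left[\{1+o(1)\}\left\{\frac{\sigma^2(\log\log N)^2}{8a^2}\right\}^{q/(q+2)}\right].\tag{1.1}
$$

The extra factor diverges, but is $N^{o(1)}$. Thus, in this model, the norm bound can be removed, the sparsity condition can be relaxed to $k\log(p/k)=o(n)$, and the convergence exponent $1/4$ becomes $1/2-o(1)$. The leading constant in the exponent of (1.1) cannot be improved.

There are three difficulties. (I) The second moment of the usual corrected mean carries the factor $\exp(\sigma^2\|\beta\|_2^2)$, which is useless for strong signals. (II) Taking logarithms of the counts linearizes the model, but leaves a bias from the small counts. (III) The extra factor disappears when the design is known to be normal. A lower bound must therefore perturb the design along with $\beta$, and the two perturbations must cancel to exponential accuracy.

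For (I), we reweight the corrected score and reduce the exponent to $\sigma^2\|\beta\|_2^2/8$. For (II), we split each count into two conditionally independent halves. One half selects the observations with counts above a multiple of $\log N$, and the other gives an almost unbiased linear response. The first device deteriorates as the signal grows, the second improves, and (1.1) is their cost at the changeover. For (III), we show that nothing does better. We construct designs that hide a rotation of $\beta$, up to a fraction of about $\exp(-\sigma^2\|\beta\|_2^2/8)$ of the information, wherever the mean count is below $(\log N)^{1-\epsilon}$.

Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 gives the lower and upper bounds, Section 5 analyzes the iteration, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related Works

Corrected scores go back to Stefanski (1989) and Nakamura (1990), and conditional scores to Stefanski and Carroll (1987), whose sufficient statistic appears in our lower bound. Kukush, Schneeweiss and Wolf (2004) and Shklyar and Schneeweiss (2005) compare Poisson estimators at a fixed parameter in fixed dimension. In high dimensions, Jiang et al. (2023) extend Jiang and Ma (2022) to variable selection and testing, again within an $l_2$ ball. To our knowledge, no guarantee uniform in $\|\beta\|_2$, and no corresponding lower bound, is available for this model.

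For linear regression, Belloni, Rosenbaum and Tsybakov (2017) prove that the factor $1+\|\beta\|_2^2$ is necessary, which motivates our loss. For Poisson regression with error-free normal features, Lerasle and Roche (2026) track the effect of the signal strength on the maximum likelihood estimator.

Several of our tools are borrowed. Weighting an estimating function before correcting it appears in Huang and Wang (2001) and Butucea and Taupin (2008). Splitting Poisson counts to treat those above $\log n$ separately, and using polynomial approximation below that level, comes from entropy estimation (Jiao et al. (2015); Wu and Yang (2016)). So does the digamma substitute for the logarithm (Grassberger (1988)). Our iteration is iterative hard thresholding (Blumensath and Davies (2009)) with the enlarged support of Jain, Tewari and Kar (2014). The approximation kernel is the generalized Jackson kernel (DeVore and Lorentz (1993)).

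## 3. Model and Estimator

We observe $n$ independent copies of $(W,Y)$, where

$$
Y\mid X\sim\mathrm{Poisson}(\lambda),\qquad \lambda=\exp(\beta^\top X),\qquad W=X+U,
$$

and $U\sim N(0,\sigma^2I_p)$ is independent of $(X,Y)$. The vector $\beta$ has at most $k$ nonzero entries, with $k\ge2$ and $p\ge64k$. We write $\|\cdot\|$ for the $l_2$ norm and set

$$
B=\|\beta\|,\qquad d=k\log(p/k),\qquad N=n/d,\qquad \ell=\log\log N .
$$

Fix $q\in[2,\infty]$ and $a>0$; they describe the design in Section 4.1. Define

$$
\Lambda=\left(\frac{\sigma^2\ell^2}{8a^2}\right)^{q/(q+2)},\qquad B_N=\frac{\sqrt{8\Lambda}}{\sigma},\qquad t_N=a\Lambda^{1/q},\qquad B^+=B_N+B_N^{1/2}.
$$

For $q=\infty$, powers are understood as limits. Note that $B_Nt_N=\ell$, and that $\Lambda$ lies between constant multiples of $\ell$ and $\ell^2$.

The first estimating function is exactly unbiased. For $b\in\mathbb R^p$, let $\omega=1+\sigma^2\|b\|^2$ and $S_\pm=b^\top W\pm\omega/2$, and define

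$$
\Gamma_\pm=\omega^{1/2}\exp\left(\frac\omega8-\frac{S_\pm^2}2\right)(W+\sigma^2S_\pm b),\qquad
\Psi_1(b)=1(Y\ge1)\,\Gamma_+-\frac{\Gamma_-}{Y+1}.
$$

The second is meant for large counts. Draw $Y'\sim\mathrm{Binomial}(Y,1/2)$ and put $Y''=Y-Y'$. Given $X$, the two halves are independent $\mathrm{Poisson}(\lambda/2)$ variables. We *retain* an observation if $Y'\ge m=\lceil2\log_2N\rceil$. With $H_y=\sum_{j=1}^y1/j$ and Euler's constant $c_E$, define

$$
\Psi_2(b)=W\,(H_{Y''}-c_E+\log2-W^\top b)+\sigma^2b .
$$

Both equations are solved by the same routine $\mathcal A(\Psi,b_0,\kappa)$. Given $n'$ observations and $\kappa\ge2$, set

$$
s=k+\lceil4\kappa^4\rceil k,\qquad \rho=1-\frac1{2\kappa^2},\qquad T=\lceil2\kappa^2\log N\rceil .
$$

Form disjoint batches of sizes $n_t=\lfloor n'\{T^{-1}+(1-\rho)\rho^{T-t}\}/2\rfloor$, for $t=1,\dots,T$. Let $\overline\Psi_t$ be the average of $\Psi$ over batch $t$. Let $\mathcal T_s$ keep the $s$ entries of largest magnitude, or all entries if $s\ge p$. The routine iterates

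$$
b_t=\mathcal T_s\{b_{t-1}+\kappa^{-1}\overline\Psi_t(b_{t-1})\}\tag{3.1}
$$

and returns $b_T$. It returns zero if a batch is empty.

**Algorithm 1.** Take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$.

1. If more than a fraction $1/\ell$ of the counts in part one are at least $\exp(\ell^{3/2})$, go to Step 4.
2. Compute $\widetilde\beta=\mathcal A\{\Psi_1,0,\exp(\ell^5)\}$ on part two. If $\|\widetilde\beta\|>B^++1$, go to Step 4.
3. Return $\widehat\beta=\mathcal A\{\Psi_1,\widetilde\beta,\exp(B_N^{3/2})\}$, computed on part three, and stop.
4. Return $\widehat\beta=\mathcal A(\Psi_2,0,\Lambda^2)$, computed on the retained observations of part three.

The algorithm uses $k$, $\sigma$, $q$ and $a$, but no bound on $\|\beta\|$.

## 4. Statistical Properties

### 4.1. Definition and regularity conditions

Let $g_q$ be the density proportional to $\exp(-|t/a|^q)$, and let $g_\infty$ be the uniform density on $[-a,a]$. Write $\overline G(t)=\int_t^\infty g_q$. For a constant $K\ge1$, let $\mathcal P$ consist of all pairs of a coefficient vector $\beta=Bu$, with $B\ge0$ and $u$ a $k$-sparse unit vector, and a distribution of $X$ such that:

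**(C1)** $E(X)=0$, and $E\exp\{(v^\top X)^2/K^2\}\le2$ for all unit vectors $v$.

**(C2)** $\Pr(u^\top X\ge t)\ge\overline G(t)/K$ for all $t\ge0$.

**(C3)** $E(XX^\top\mid u^\top X\ge t)\succeq I_p/K$ for all $t\ge0$ with $\overline G(t)>0$.

Condition (C2) says that a strong signal produces some large counts, and (C3) says that the features of those observations are not collinear.

The case $q=\infty$ covers, for suitable $a$ and $K$, every centered isotropic sub-Gaussian design whose one-dimensional marginals have uniformly bounded densities. Indeed, for such a design $E(u^\top X)_+=E|u^\top X|/2$ is bounded below. Hence $\Pr(u^\top X\ge a)\ge c$ for some $a,c>0$, while $\Pr(|v^\top X|\le\epsilon)\le c/2$ for small $\epsilon$.

For $0\le\delta\le1/2$, let $\mathcal N_\delta$ consist of all $k$-sparse $\beta$ and all mean-zero designs with density between $1-\delta$ and $1+\delta$ times that of $N(0,I_p)$. Then $\mathcal N_\delta\subset\mathcal P$ with $(q,a,K)=(2,\sqrt2,3)$.

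Define the loss and the minimax rate of a class $\mathcal Q$ by

$$
\mathrm{err}(\widehat\beta)=\frac{\|\widehat\beta-\beta\|^2}{1+\|\beta\|^2},\qquad
R(\mathcal Q)=\inf\Big[r:\ \sup_{\mathcal Q}\Pr\{\mathrm{err}(\widehat\beta)>r\}\le\tfrac14\text{ for some }\widehat\beta\Big],
$$

where estimators may be randomized. Let $\mathcal P_\theta$ be the part of $\mathcal P$ with $\|\beta\|=\theta B_N$, and let

$$
h(\theta)=\theta^2\quad(\theta\le1),\qquad h(\theta)=\theta^{-q}\quad(\theta>1).
$$

Limits are taken as $N\to\infty$, uniformly in $(n,p,k)$, and all statements are for sufficiently large $N$. Constants $c,C$ and $o(\cdot)$ terms may depend on $\sigma,q,a,K$ and on any quantity declared fixed. We write $\|\xi\|_{\psi_j}=\inf\{c>0:E\exp(|\xi/c|^j)\le2\}$.

### 4.2. Lower bound

Fix $\theta>0$ with $\theta\ne1$, and put $B=\theta B_N$ and $\tau=\sigma B$, so that $\tau^2/8=\theta^2\Lambda$. Set $\gamma=1$ if $\theta<1$, and fix any $\gamma\in(0,1/\theta)$ if $\theta>1$. In both cases $\theta\gamma<1$. Write $h_\gamma=\min(\theta^2,\gamma^q)$.

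The construction starts from one feature. Let $g$ equal $g_q$ on $[0,\infty)$ and the $N(0,s_0^2)$ density on $(-\infty,0)$, with $s_0$ chosen so that $g$ has mean zero. For $(q,a)=(2,\sqrt2)$, $g$ is the standard normal density $\phi$. Let

$$
\zeta\sim g,\qquad Y\mid\zeta\sim\mathrm{Poisson}(e^{B\zeta}),\qquad V=\zeta+\sigma Z,\qquad \Delta=Y+\frac V{B\sigma^2},
$$

where $Z$ is an independent standard normal variable.

The posterior of $\zeta$ depends on $(Y,V)$ only through $\Delta$. A change of design therefore produces a score that is a function of $\Delta$, whereas a rotation of $\beta$ also involves $Y$. The first lemma shows that $\Delta$ almost determines $Y$. Put $z_{-1}=-\infty$ and $z_y=y+1/2+\tau^{-2}\log(y+1)$ for $y\ge0$.

**Lemma 1.** *The event $\mathcal E=\{z_{Y-1}+\tau^{-2}\le\Delta\le z_Y-\tau^{-2}\}$ satisfies $\Pr(\mathcal E^c)\le4e^{-\tau^2/8}$.*

To cancel the rotation, we must reproduce the sawtooth function that maps $\Delta$ to $\Delta-Y$, using a perturbation that keeps the design density positive. This is possible for somewhat fewer than $\log N$ teeth. Define

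$$
M=\lceil4(\log N)^{\theta\gamma}\rceil,\qquad r=\lceil\ell^3\rceil,\qquad D=Mr^4=o(\log N),\qquad x(z)=e^{-(z+M)/D}.
$$

**Lemma 2.** *There is a polynomial $Q(x)=\sum_{j=0}^Dc_jx^j$ with $\sum_j|c_j|\le e^{2D}$ and $|Q|\le D^2$ on $[0,1]$ such that, for all integers $0\le y<M$ and all $z\in[-M,2M]$,*

$$
|Q\{x(z)\}-(z-y)|\le|z-z_y|+3 .
$$

*If also $z_{y-1}+\tau^{-2}\le z\le z_y-\tau^{-2}$, the left side is at most $e^{-r}$.*

Multiplying a Laplace transform by a power of $x(z)$ amounts to translating and rescaling the underlying density. This turns $Q$ into a perturbation of the design.

**Lemma 3.** *There is a function $f$ with $Ef(\zeta)=0$ and $\sup|f|\le N^{o(1)}$ such that*

$$
E\Big(\big[E\{f(\zeta)+\zeta-Z/\sigma\mid Y,V\}\big]^2\Big)\le\exp\{-h_\gamma\Lambda+o(\Lambda)\}.
$$

We apply this perturbation in many sparse directions to obtain the lower bound.

**Theorem 1.** *There is a constant $K_0(q,a)$ such that the following holds for $K\ge K_0$. Fix $\theta>0$ with $\theta\ne1$, and $\epsilon>0$. For large $N$, there is a finite set $\mathcal Q\subset\mathcal P_\theta$ on which every estimator satisfies*

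$$
\max_{\mathcal Q}\Pr\Big[\mathrm{err}(\widehat\beta)\ge N^{-1}e^{\{h(\theta)-\epsilon\}\Lambda}\Big]\ge\frac13 .
$$

*If $(q,a)=(2,\sqrt2)$, then $\mathcal Q\subset\mathcal N_\delta$ with $\delta=N^{-1/3}$.*

### 4.3. Upper bound and minimax rate

The next two lemmas give the mean and the variability of the estimating functions. In both, $v$ is any unit vector.

**Lemma 4.** *Under (C1)–(C3), $E\Psi_1(b)=\Sigma_b(\beta-b)$ for a symmetric matrix $\Sigma_b$ with*

$$
ce^{-CB}I_p\preceq\Sigma_b\preceq Ce^{C\|b-\beta\|^2}I_p .
$$

*Moreover, $E\{v^\top\Psi_1(b)\}^2\le C\omega^{5/2}\exp(\omega/8+C\|b-\beta\|^2)$ and $\|v^\top\Psi_1(b)\|_{\psi_1}\le C\omega e^{\omega/8}$.*

**Lemma 5.** *Assume (C1)–(C3). Uniformly over $B>B^+$, the retention probability satisfies*

$$
P_m=\Pr(Y'\ge m)\ge\exp\{-h(B/B_N)\Lambda-o(\Lambda)\}.
$$

*Under the conditional law given $Y'\ge m$, the matrix $\Sigma=E(XX^\top)$ has eigenvalues in $[\Lambda^{-2},\Lambda^2]$, and*

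$$
\|E\Psi_2(b)-\Sigma(\beta-b)\|\le N^{-1},\qquad \|v^\top\Psi_2(b)\|_{\psi_1}\le C\Lambda(1+B+\|b\|).
$$

So $\Psi_1$ inflates the variance by about $\exp(\sigma^2B^2/8)$, and $\Psi_2$ shrinks the sample by the factor $P_m$. Algorithm 1 switches from the first to the second near $B_N$.

**Theorem 2.** *Let $\widehat\beta$ be the output of Algorithm 1, and let $\theta=\|\beta\|/B_N$. Uniformly over $\mathcal P$, with probability $1-o(1)$,*

$$
\mathrm{err}(\widehat\beta)\le N^{-1}\exp\big[\{\min(\theta,1)^2+o(1)\}\Lambda\big].
$$

*If $\|\beta\|>B^++2$, then $\min(\theta,1)^2$ can be replaced by $\theta^{-q}$.*

Theorems 1 and 2 match. Letting $\theta\uparrow1$ in Theorem 1 gives the lower bound for the whole class, and we obtain the main result.

**Theorem 3.** *Let $K\ge K_0(q,a)$. Then*

$$
R(\mathcal P)=N^{-1}\exp[\{1+o(1)\}\Lambda],
$$

*and, for each fixed $\theta>0$ with $\theta\ne1$,*

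$$
R(\mathcal P_\theta)=N^{-1}\exp[\{h(\theta)+o(1)\}\Lambda].
$$

*Algorithm 1 attains all of these rates.*

The difficulty is not monotone in the signal strength. It peaks near $B_N$, which is of order $(\log\log N)^{1/2}$ for $q=2$ and equals $(\log\log N)/a$ for $q=\infty$. In the second case, $h$ drops from one to zero at the peak. Also, knowing that $\beta$ lies in a ball of radius $B_N$ or more does not improve the leading exponent.

For nearly normal features, $\Lambda=\sigma\ell/4$, and the extra factor is caused entirely by not knowing the design.

**Corollary 1.** *If $N^{-1/3}\le\delta\le1/2$, then $R(\mathcal N_\delta)=N^{-1}(\log N)^{\sigma/4+o(1)}$. In contrast, $R(\mathcal N_0)\le C/N$.*

**Remark 1.** Theorem 2 extends to any known error covariance $\Omega\preceq\sigma^2I_p$. It suffices to add independent $N(0,\sigma^2I_p-\Omega)$ noise to each $W$.

## 5. Algorithmic Convergence

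Each step of (3.1) uses a fresh batch, so we need no restricted eigenvalue condition that holds uniformly over a feasible set. The batches grow toward the end of the run. Equal batches would lose a factor $\log N$, which would change the exponent in Corollary 1.

**Theorem 4.** *Suppose $2\le\kappa\le N^{1/100}$, $1\le\nu\le A\le N^{1/100}$, and the routine $\mathcal A$ receives $n'$ independent and identically distributed observations, with $dN^{1/2}\le n'\le n$. Let $\beta$ be $k$-sparse, $r_0>0$ and $\|b_0-\beta\|\le r_0$. Assume that, whenever $\|b-\beta\|\le r_0$:*

*(a) $\|E\Psi(b)-\Sigma_b(\beta-b)\|\le r_0/N$ for a symmetric $\Sigma_b$ with eigenvalues in $[\kappa^{-1},\kappa]$;*

*(b) $E\{v^\top\Psi(b)\}^2\le r_0^2\nu^2$ and $\|v^\top\Psi(b)\|_{\psi_1}\le r_0A$ for all unit vectors $v$.*

*Then, for $N$ larger than an absolute constant, with probability at least $1-e^{-\kappa}$,*

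$$
\|b_T-\beta\|\le Cr_0\kappa^7\nu\,(d/n')^{1/2},
$$

*where $C$ is absolute.*

The bound applies to the computed iterate, so there is no separate optimization error. Algorithm 1 reads each observation at most once. It takes $O(np)$ operations if binomial draws and evaluations of elementary functions and harmonic numbers have unit cost.

## 6. Conclusion

Under (C1)–(C3) and normal errors, the $l_2$ ball can be removed from sparse Poisson regression with noisy features. The cost relative to the rate $1/N$ is a slowly diverging factor, whose logarithm we have determined to first order.

The results are asymptotic. We do not resolve factors of size $e^{o(\Lambda)}$, and the tuning in Algorithm 1 is chosen for the proofs rather than for practice. The estimator also uses the Poisson law itself, whereas the corrected score is unbiased whenever the mean is correctly specified. The corresponding rate for overdispersed counts is not addressed here.

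## Appendix

### A.1. Proof of Lemma 1

With $\lambda=e^{B\zeta}$, we have $\tau^2(\Delta-Y)=\log\lambda+\tau Z$. The upper inequality in $\mathcal E$ fails when

$$
\tau Z+\log\{\lambda/(Y+1)\}>\tau^2/2-1 .
$$

Apply Markov's inequality to the exponential of half the left side. The probability is at most $e^{1/2-\tau^2/8}E[\{\lambda/(Y+1)\}^{1/2}]$, and the expectation is at most one because $E\{\lambda/(Y+1)\mid\lambda\}=1-e^{-\lambda}$.

The lower inequality fails when $Y\ge1$ and $-\tau Z+\log(Y/\lambda)>\tau^2/2-1$. Since $E(Y/\lambda)=1$, the same bound applies. Finally, $2e^{1/2}<4$. ∎

### A.2. Proof of Lemma 2

We use $\log D=O(\ell)$, $\tau\to\infty$ and $r/\tau^2\to\infty$. We take $Q=Q_1-Q_2$, where $Q_1$ approximates $z$ and $Q_2$ approximates the staircase

$$
\widehat y(z)=\#\{0\le j<M:z_j<z\}.
$$

Let $Q_1(x)=-M+D\sum_{j=1}^r(1-x)^j/j$. For $z\in[-M,2M]$, we have $0\le1-x(z)\le3r^{-4}$ and $z=-M-D\log x(z)$. Hence

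$$
|Q_1\{x(z)\}-z|\le2D(3r^{-4})^{r+1}\le e^{-2r}.
$$

Also $|Q_1|\le M+Dr$ on $[0,1]$, and its absolute coefficients sum to at most $M+D2^{r+1}$.

Next let $\varphi_z=\arccos x(z)$. On $(-M,2M]$,

$$
\frac{d\varphi_z}{dz}=\frac1{D\{e^{2(z+M)/D}-1\}^{1/2}}\ge\frac1{(12MD)^{1/2}}\ge\frac1{4Mr^2}.
$$

The points $z_0,\dots,z_{M-1}$ lie in this interval and are at least one apart. Define an even $2\pi$-periodic function by

$$
\chi(\varphi)=\#\{0\le j<M:\varphi_{z_j}<|\varphi|\},\qquad|\varphi|\le\pi,
$$

and put $\eta=(4Mr^2\tau^2)^{-1}$. Suppose $z\in[-M,2M]$ and $|\varphi-\varphi_z|<\eta$. Each $j$ with $|z_j-z|\ge\tau^{-2}$ is counted by $\chi(\varphi)$ exactly when it is counted by $\widehat y(z)$. At most one $j$ has $|z_j-z|<\tau^{-2}$. Thus $|\chi(\varphi)-\widehat y(z)|\le1$, and $\chi(\varphi)=y$ under the additional condition of the lemma.

Let $L=Mr^3$, and consider

$$
\mathcal K(\varphi)=\left\{\frac{\sin(L\varphi/2)}{L\sin(\varphi/2)}\right\}^{2r}.
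$$

This is an even trigonometric polynomial of degree $r(L-1)\le D$. It is at least $(2/\pi)^{2r}$ for $|\varphi|\le\pi/L$, and at most $\{\pi/(L\eta)\}^{2r}$ for $\eta\le|\varphi|\le\pi$. Since $L\eta=r/(4\tau^2)\to\infty$, the fraction of its integral coming from $\eta\le|\varphi|\le\pi$ is at most

$$
L\{\pi^2/(2L\eta)\}^{2r}\le e^{-2r}/M .
$$

The convolution of $\chi$ with the normalized kernel is even. It therefore equals $Q_2(\cos\varphi)$ for a polynomial $Q_2$ of degree at most $D$, with $0\le Q_2\le M$ on $[-1,1]$. We obtain $|Q_2\{x(z)\}-\widehat y(z)|\le1+e^{-2r}$, and $|Q_2\{x(z)\}-y|\le e^{-2r}$ under the additional condition. Because $\widehat y(z_y)=y$, we also have $|\widehat y(z)-y|\le|z-z_y|+1$. Both error bounds follow.

The Chebyshev coefficients of $Q_2$ are at most $2M$ in absolute value. By the three-term recurrence, the absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence

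$$
\sum_j|c_j|\le M+D2^{r+1}+M3^{D+1}\le e^{2D},
$$

and $|Q|\le2M+Dr\le D^2$ on $[0,1]$. ∎

### A.3. Proof of Lemma 3

The posterior density of $\zeta$ given $(Y,V)$ is proportional to $\mu(t)e^{Bt\Delta}$, where

$$
\mu(t)=g(t)\exp\{-e^{Bt}-t^2/(2\sigma^2)\}.
$$

Let $J=[-\ell^2,\gamma t_N]$ and $J'=[-\ell^2-1,\gamma t_N]$. Define

$$
F(t)=\frac1{\mu(t)}\sum_{j=0}^Dc_je^{-jM/D}\,(\mu1_J)\Big(t+\frac j{BD}\Big)\quad(t\in J'),
$$

and $F=0$ elsewhere. All the translates are supported in $J'$, so a change of variables gives

$$
E\{F(\zeta)\mid Y,V\}=Q\{x(\Delta)\}\Pr(\zeta\in J\mid Y,V).\tag{A.1}
$$

For $t\in J'$ and $t'\ge t$, monotonicity of $\exp(-e^{Bt})$ yields

$$
\mu(t')/\mu(t)\le(\sup g)\,e^{t^2/(2\sigma^2)}/g(t)\le e^{C\ell^4}.
$$

Therefore $\sup|F|\le\exp(2D+C\ell^4)=N^{o(1)}$.

Set $f_0(t)=BF(t)-(1+\sigma^{-2})t1_J(t)$ and $\Xi=Q\{x(\Delta)\}-(\Delta-Y)$. We have the identity $\zeta-Z/\sigma=(1+\sigma^{-2})\zeta-B(\Delta-Y)$. Together with (A.1), it gives

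$$
E\{f_0(\zeta)+\zeta-Z/\sigma\mid Y,V\}=E\{B\,\Xi\,1_J(\zeta)+(\zeta-Z/\sigma)1_{J^c}(\zeta)\mid Y,V\}.\tag{A.2}
$$

From the two tails of $g$,

$$
E\{(\zeta-Z/\sigma)^21_{J^c}(\zeta)\}\le\exp\{-\gamma^q\Lambda+o(\Lambda)\}.\tag{A.3}
$$

When $q=\infty$, the right tail contributes zero if $\gamma=1$ and $O(1)$ if $\gamma<1$, in agreement with (A.3).

On $\{\zeta\in J\}$, we have $|\Delta-Y|\le\max(\ell^2,|Z|)$ and $\lambda\le e^{\theta\gamma\ell}\le M/4$. The second bound gives $\Pr(Y\ge M\mid\zeta)\le e^{(e-1)\lambda-M}\le e^{-M/2}$. We split $E\{\Xi^21_J(\zeta)\}$ into three parts.

1. Suppose $Y<M$ and $|Z|\le\ell^2$. Then $\Delta\in[-M,2M]$. Lemma 2 gives $|\Xi|\le2\ell^2$, and $|\Xi|\le e^{-r}$ on $\mathcal E$. By Lemma 1, this part is at most $e^{-2r}+16\ell^4e^{-\tau^2/8}$.
2. On the rest of $\{|Z|\le M\}$, we have $\Delta\ge-M$, so $|\Xi|\le D^2+M$. This part is at most $4D^4(e^{-M/2}+2e^{-\ell^4/2})\le e^{-r}$.
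3. If $|Z|>M$, then $|Q\{x(\Delta)\}|\le e^{2D}\max(1,e^{-\Delta})\le e^{2D+|Z|}$, so $|\Xi|\le2e^{2D+|Z|}$. This part is at most $C\exp(4D-M^2/4)\le e^{-r}$, because $M^2/D\to\infty$.

Since $r/\Lambda\to\infty$ and $B^2\ell^4=e^{o(\Lambda)}$, we obtain

$$
B^2E\{\Xi^21_J(\zeta)\}\le\exp\{-\theta^2\Lambda+o(\Lambda)\}.
$$

With (A.2), (A.3) and Jensen's inequality, this proves the stated inequality for $f_0$. Finally take $f=f_0-Ef_0(\zeta)$. As $E(\zeta-Z/\sigma)=0$, this centers the left side of (A.2), which cannot increase its second moment. ∎

### A.4. Proof of Theorem 1

Choose $\gamma$ with $h_\gamma\ge h(\theta)-\epsilon/3$, take $f$ from Lemma 3, and define $\alpha>0$ by

$$
\alpha^2=N^{-1}\exp\{(h_\gamma-\epsilon/3)\Lambda\}=N^{-1+o(1)}.
$$

*The alternatives.* Let $v$ be a $(k-1)$-sparse unit vector orthogonal to the first coordinate vector $e_1$. Put

$$
u_v=e_1\cos\alpha+v\sin\alpha,\qquad u_v'=-e_1\sin\alpha+v\cos\alpha,\qquad\beta_v=Bu_v .
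$$

Let $X=\zeta u_v+\xi u_v'+X^\perp$. Here $X^\perp$ is an independent standard normal vector on the orthogonal complement of $e_1$ and $v$, and $(\zeta,\xi)$ has density

$$
g(\zeta)\phi(\xi)\{1+\alpha f(\zeta)\bar\xi\},\qquad\bar\xi=\xi\,1(|\xi|\le\log N).
$$

The factor in braces lies within $1\pm N^{-1/3}$. It preserves both marginals, because $f(\zeta)$ and $\bar\xi$ have mean zero. Hence $E(X)=0$ and (C2) holds.

Without that factor, $X$ is sub-Gaussian with a constant depending only on $(q,a)$. Its conditional second moment matrix in (C3) then has eigenvalues $1$ and $E(\zeta^2\mid\zeta\ge t)\ge E(\zeta^2\mid\zeta\ge0)$. A factor in $[1/2,3/2]$ changes these bounds only by constants. Thus the pair belongs to $\mathcal P_\theta$ for $K\ge K_0(q,a)$. If $g=\phi$, it also belongs to $\mathcal N_\delta$ with $\delta=N^{-1/3}$, by rotation invariance.

*The divergence.* Let $P_v$ be the resulting law of $(W,Y)$. Let $P_0$ be the law for $\alpha=0$, which does not depend on $v$. Under $P_0$, write

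$$
(V,V')=(e_1^\top W,v^\top W)=(\zeta,\xi)+\sigma(Z,Z').
$$

Under $P_v$, the conditional mean of $(V,V')$ given $(\zeta,\xi)$ is shifted by a vector $\mathbf m$. With $\varrho=(\zeta^2+\xi^2)^{1/2}$, it satisfies $\|\mathbf m\|\le\alpha\varrho$ and $\|\mathbf m-\alpha(-\xi,\zeta)\|\le\alpha^2\varrho$. The conditional laws of $Y$ and of the rest of $W$ are unchanged. The likelihood ratio of $(\zeta,\xi,W,Y)$ is therefore

$$
\mathcal L=\{1+\alpha f(\zeta)\bar\xi\}\mathcal L_1,\qquad
\mathcal L_1=\exp\{\mathbf m\cdot(Z,Z')/\sigma-w/2\},\qquad w=\|\mathbf m\|^2/\sigma^2 .
$$

Given $(\zeta,\xi)$, the second moments of $\mathcal L_1-1$ and $\mathcal L_1-1-\mathbf m\cdot(Z,Z')/\sigma$ are $e^w-1$ and $e^w-1-w$. Since $\varrho$ is sub-Gaussian, their expectations are $O(\alpha^2)$ and $O(\alpha^4)$. Also $E(\xi-\bar\xi)^2\le N^{-2}$. Hence, under the model with $\alpha=0$,

$$
\mathcal L-1=\alpha\big[\xi\{f(\zeta)-Z/\sigma\}+\zeta Z'/\sigma\big]+\mathrm{Rem},\qquad E(\mathrm{Rem}^2)\le N^{-2+o(1)}.
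$$

In that model, $(\xi,Z')$ is independent of $(\zeta,Z,Y)$, and

$$
E(\xi\mid V')=E(Z'/\sigma\mid V')=V'/(1+\sigma^2).
$$

The conditional expectation of the bracket given $(W,Y)$ is thus

$$
\frac{V'}{1+\sigma^2}\,E\{f(\zeta)+\zeta-Z/\sigma\mid Y,V\},
$$

a product of independent factors, the first with second moment at most one. Since $dP_v/dP_0=E(\mathcal L\mid W,Y)$, Lemma 3 gives

$$
\mathrm{KL}(P_v,P_0)\le\chi^2(P_v,P_0)\le2\alpha^2e^{-h_\gamma\Lambda+o(\Lambda)}+N^{-2+o(1)}=o(N^{-1}).
$$

For $n$ observations, the Kullback–Leibler divergence is $o(d)$, uniformly in $v$.

*The packing.* Take $k-1$ disjoint blocks of $p_0=\lfloor(p-1)/(k-1)\rfloor\ge\lfloor p/k\rfloor\ge64$ coordinates, none containing the first coordinate. Consider the vectors with a single nonzero entry, equal to $(k-1)^{-1/2}$, in each block. At most $2^{k-1}p_0^{(k-1)/2}$ of them differ from a given one in fewer than half of the blocks. A greedy choice therefore gives a set $\mathcal V$ with pairwise distances at least one and

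$$
|\mathcal V|\ge(p_0/4)^{(k-1)/2}\ge\max(4,e^{cd}).
$$

The vectors $\beta_v$, $v\in\mathcal V$, are at least $B\sin\alpha$ apart. By Fano's inequality, every estimator has $\|\widehat\beta-\beta_v\|\ge B\sin(\alpha)/2$, for some $v$, with probability at least

$$
1-\frac{n\max_v\mathrm{KL}(P_v,P_0)+\log2}{\log|\mathcal V|}\ge\frac12-o(1).
$$

On that event, $\mathrm{err}(\widehat\beta)\ge\alpha^2/5\ge N^{-1}e^{\{h(\theta)-\epsilon\}\Lambda}$. ∎

### A.5. Proof of Lemma 4

Write $t=b^\top X$, $x=(\beta-b)^\top X/2$ and $w_\pm=\omega^{1/2}\exp(\omega/8-S_\pm^2/2)$. Given $X$, $S_\pm$ is $N(t\pm\omega/2,\omega-1)$, so

$$
E(w_\pm\mid X)=\exp\{\mp t/2-t^2/(2\omega)\}.
$$

Gaussian integration by parts gives $E(w_\pm U\mid X)=-\sigma^2bE(w_\pm S_\pm\mid X)$. Hence

$$
E(\Gamma_\pm\mid X)=X\,E(w_\pm\mid X).\tag{A.4}
$$

We also have $\Pr(Y\ge1\mid X)=1-e^{-\lambda}$ and $E\{(Y+1)^{-1}\mid X\}=(1-e^{-\lambda})/\lambda$. It follows that $E\Psi_1(b)=\Sigma_b(\beta-b)$, with

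$$
\Sigma_b=E\left\{\frac{1-e^{-\lambda}}{\lambda^{1/2}}\,e^{-t^2/(2\omega)}\,\frac{\sinh x}{x}\,XX^\top\right\}.
$$

Since $1-e^{-\lambda}\le\lambda^{1/2}$, the scalar weight is at most $e^{|x|}$. The upper bound on $\Sigma_b$ follows from (C1) and the Cauchy–Schwarz inequality.

For the lower bound, (C2) and (C3) give $E\{(v^\top X)^21(u^\top X\ge0)\}\ge1/(2K^2)$. By (C1), for a large constant $C_1$, the expectation is still at least $1/(4K^2)$ after restricting to $u^\top X\le C_1$ and $|t|\le C_1\|b\|$. On that set, the weight is at least

$$
(1-e^{-1})\exp\{-C_1B/2-C_1^2/(2\sigma^2)\}.
$$

For the second moment, condition on $X$ and tilt the law of $U$ by $w_\pm$. The tilted law is normal with covariance at most $\sigma^2I_p$. Under it, $v^\top(W+\sigma^2S_\pm b)$ has mean $v^\top X$ by (A.4). This variable is affine in $U$ with gradient of norm at most $\omega$. Using $w_\pm\le\omega^{1/2}e^{\omega/8}$, we get

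$$
E\{(v^\top\Gamma_\pm)^2\mid X\}\le\omega^{1/2}e^{\omega/8}e^{\mp t/2}\{(v^\top X)^2+\sigma^2\omega^2\}.
$$

Now $\Pr(Y\ge1\mid X)e^{-t/2}\le e^{x}$ and $E\{(Y+1)^{-2}\mid X\}e^{t/2}\le e^{-x}$. The second moment bound follows from (C1).

Finally, $|v^\top\Gamma_\pm|\le\omega^{1/2}e^{\omega/8}(|v^\top W|+\sigma^2\|b\|)$, which gives the $\psi_1$ bound. ∎

### A.6. Proof of Lemma 5

*Poisson facts.* Let $Y_\mu$ be Poisson with mean $\mu$. From $H_y=\int_0^1(1-x^y)/(1-x)\,dx$,

$$
E(H_{Y_\mu})=\int_0^\mu\frac{1-e^{-x}}x\,dx=\log\mu+c_E+E_1(\mu),\tag{A.5}
$$

where $E_1(\mu)=\int_\mu^\infty x^{-1}e^{-x}dx\le e^{-\mu}/\mu$. Also,

$$
\Pr(Y_\mu\ge m)\le2^{-m}E\{2^{Y_\mu}1(Y_\mu\ge1)\}=2^{-m}(e^\mu-e^{-\mu}).
$$

Thus, for every $\mu>0$,

$$
\Pr(Y_\mu\ge m)E_1(\mu)\le2^{1-m}\le2N^{-2}.\tag{A.6}
$$

Next, $\log(1+Y)\le1+|\beta^\top X|+\{Y/(1+\lambda)\}^{1/2}$ and $E\exp\{Y/(1+\lambda)\}\le e^2$. Since $H_y\le1+\log(1+y)$, (C1) gives, for every $B\ge0$,

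$$
\|\log(1+Y)\|_{\psi_2}+\|H_Y\|_{\psi_2}\le C(1+B).\tag{A.7}
$$

*Retention.* Let $t^*=\log(4m)/B=t_N(B_N/B)\{1+O(1/\ell)\}$. If $u^\top X\ge t^*$, then $\lambda/2\ge2m$, and Chebyshev's inequality gives $\Pr(Y'\ge m\mid X)\ge1/2$. Hence $P_m\ge\overline G(t^*)/(2K)$.

For $q<\infty$, the claimed bound follows from $\overline G(t^*)\ge c\exp[-\{(t^*+1)/a\}^q]$ and $t_N\to\infty$. For $q=\infty$, the condition $B>B^+$ gives $t^*\le a(1-c\ell^{-1/2})$, so $\overline G(t^*)\ge c\ell^{-1/2}=e^{-o(\Lambda)}$.

*Tails.* By Jensen's inequality, conditioning on an event of probability $P_m$ multiplies a $\psi_1$ norm by at most $\log_2(2/P_m)\le3\Lambda$. Unconditionally, $v^\top\Psi_2(b)$ is a constant plus a product of two sub-Gaussian variables. By (A.7) and $H_{Y''}\le H_Y$, its $\psi_1$ norm is at most $C(1+B+\|b\|)$. This proves the conditional bound. The same argument applied to $(v^\top X)^2$ gives $\Sigma\preceq C\Lambda I_p$.

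*Curvature.* For $q=\infty$, (C2) and (C3) give

$$
\Sigma\succeq\tfrac12E\{XX^\top1(u^\top X\ge t^*)\}\succeq c\ell^{-1/2}I_p .
$$

For $q<\infty$, we have, for every real $t$,

$$
E\{XX^\top1(u^\top X\ge t)\}\succeq\Pr(u^\top X\ge t)\,I_p/(2K^2).
$$

This follows from (C3) for $t\ge0$, and from (C2) and (C3) at zero for $t<0$. As a function of $u^\top X$, the conditional retention probability is a continuous distribution function, and hence a mixture of the indicators $1(u^\top X\ge t)$. Averaging over $t$ gives $\Sigma\succeq I_p/(2K^2)$.

*Bias.* Given $X$, the variables $Y'$, $Y''$ and $U$ are independent. By (A.5),

$$
E\{\Psi_2(b)\mid Y'\ge m\}-\Sigma(\beta-b)=P_m^{-1}E\{X\,E_1(\lambda/2)\Pr(Y'\ge m\mid X)\}.
$$

By (A.6) and (C1), its inner product with any unit vector is at most $CN^{-2}/P_m\le N^{-1}$. ∎

### A.7. Proof of Theorem 4

By rescaling, assume $r_0=1$. Let $S$ be the support of $\beta$. For a vector $y$, let $I$ be the set kept by $\mathcal T_s$. Then

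$$
\mathcal T_s(y)-\beta=(y-\beta)_{I\cup S}-y_{S\setminus I}.
$$

Each entry of $y_{S\setminus I}$ is no larger in magnitude than any of the at least $s-k$ entries of $y_{I\setminus S}=(y-\beta)_{I\setminus S}$. Since $k/(s-k)\le1/(4\kappa^4)$,

$$
\|\mathcal T_s(y)-\beta\|\le\{1+1/(2\kappa^2)\}\,\|(y-\beta)_{I\cup S}\|.
$$

This is trivially true when $s\ge p$. The operator norm of $I_p-\Sigma_b/\kappa$ is at most $1-\kappa^{-2}$. So, if $\|b_{t-1}-\beta\|\le1$,

$$
\|b_t-\beta\|\le\rho\|b_{t-1}-\beta\|+N^{-1}+\epsilon_t,\tag{A.8}
$$

where $\epsilon_t$ is the supremum of $v^\top(\overline\Psi_t-E\Psi)(b_{t-1})$ over $2s$-sparse unit vectors $v$.

Condition on the earlier batches. Taking a $1/2$-net on each support bounds $\epsilon_t$ by twice a maximum over at most $(5ep/k)^{2s}\le\exp(C\kappa^4d)$ vectors. For each vector, the centered summands have variance at most $\nu^2$. For $j\ge3$, their $j$th absolute moment is at most $j!(CA)^j\le j!\,\nu^2(C'A^3)^{j-2}/2$.

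By Bernstein's inequality (Boucheron, Lugosi and Massart (2013, Theorem 2.10)), their average exceeds $\nu(2x/n_t)^{1/2}+C'A^3x/n_t$ with probability at most $e^{-x}$. Put $x_t=\kappa^4d(T-t+1)$. A union bound shows that, except with probability $e^{-2\kappa(T-t+1)}$,

$$
\epsilon_t\le C\{\nu(x_t/n_t)^{1/2}+A^3x_t/n_t\}.
$$

We use two lower bounds on $n_t$. First, $n_t\ge n'/(4T)$ gives $x_t/n_t\le C\kappa^8N^{-1/2}\log^2N$. Hence the second term is dominated by the first, and $N^{-1}+\epsilon_t\le1-\rho$. By induction in (A.8), all iterates stay within distance one of $\beta$, and all these bounds hold, with probability at least $1-\sum_{j\ge1}e^{-2\kappa j}\ge1-e^{-\kappa}$.

Second, $n_t\ge n'\rho^{T-t}/(8\kappa^2)$. Iterating (A.8) then gives

$$
\|b_T-\beta\|\le\rho^T+\frac{2\kappa^2}N+C\nu\kappa^3\Big(\frac d{n'}\Big)^{1/2}\sum_{j\ge0}(j+1)\rho^{j/2}.
$$

The sum is at most $16\kappa^4$, and $\rho^T\le N^{-1}\le(d/n')^{1/2}$. ∎

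### A.8. Proof of Theorem 2

*Step 1.* If $B\le B^+=O(\ell)$, then (A.7) gives $\Pr\{Y\ge\exp(\ell^{3/2})\}\le2e^{-c\ell}$. By Markov's inequality, Step 1 jumps with probability $o(1)$.

If $B\ge\ell^2$, then $\lambda\ge2\exp(\ell^{3/2})$ whenever $u^\top X\ge2\ell^{-1/2}$. By (C2), $\Pr\{Y\ge\exp(\ell^{3/2})\}\ge1/(5K)$, and Step 1 jumps with probability $1-o(1)$.

*Step 2.* Suppose $B<\ell^2$. By Lemma 4, Theorem 4 applies with $r_0=\ell^2$ and $\kappa=\nu=A=\exp(\ell^5)=N^{o(1)}$. It gives $\|\widetilde\beta-\beta\|\le1$ with probability $1-o(1)$.

Thus, outside an event of probability $o(1)$, Step 4 is used only if $B>B^+$, and Step 3 is used only if $B\le B^++2$ and $\|\widetilde\beta-\beta\|\le1$.

*Step 3.* Condition on the first two parts. By Lemma 4, Theorem 4 applies with

$$
r_0=1,\qquad\kappa=\exp(B_N^{3/2}),\qquad A=\nu^2=\exp(\sigma^2B^2/8+CB_N).
$$

Since $B_N^{3/2}=o(\Lambda)$, it gives $\|\widehat\beta-\beta\|^2\le N^{-1}\exp\{\theta^2\Lambda+o(\Lambda)\}$. Here $\theta\le1+o(1)$.

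*Step 4.* By Lemma 5 and Chebyshev's inequality, the number retained satisfies $n'\ge nP_m/7\ge dN^{1/2}$ with probability $1-o(1)$. Given which observations are retained, they are independent draws from the conditional law. Theorem 4 applies with $r_0=1+B$, $\kappa=\Lambda^2$ and $\nu=A=C\Lambda$. It gives

$$
\mathrm{err}(\widehat\beta)\le\frac{C\Lambda^{30}}{NP_m}\le N^{-1}\exp\{\theta^{-q}\Lambda+o(\Lambda)\}.
$$

Here $\theta>1$. Both claims follow. ∎

### A.9. Proof of Corollary 1

The first claim follows from Theorems 1 and 2 with $(q,a)=(2,\sqrt2)$, for which $e^\Lambda=(\log N)^{\sigma/4}$.

For the second, let $X\sim N(0,I_p)$, and let $\Phi_0(t)$ be the value of (A.5) at $\mu=e^t$. Then $\Phi_0'(t)=1-\exp(-e^t)$. Because the design is known, we may use

$$
\Psi_3(b)=WH_Y-E\{X\Phi_0(b^\top X)\}.
$$

Its mean is $\Sigma_b(\beta-b)$, where

$$
\Sigma_b=\int_0^1E\big(\Phi_0'[\{b+x(\beta-b)\}^\top X]\,XX^\top\big)\,dx .
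$$

We have $0\le\Phi_0'\le1$, and $\Phi_0'\ge1/2$ on $[0,\infty)$. By the symmetry of $X$, $I_p/4\preceq\Sigma_b\preceq I_p$.

By (A.7) and $|\Phi_0(t)|\le1+|t|$, Theorem 4 applies to $\mathcal A(\Psi_3,0,4)$ with $n'=n$, $r_0=1+B$ and $\nu=A=C$. Hence $\mathrm{err}\le C/N$ with probability at least $1-e^{-4}$. ∎
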